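\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sa}{\sqrt{\alpha}}

\begin{document}

\title{Overlaps of the stationary states of the majority game\\ at small load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the majority game with $N$ agents, $\alpha N$ resources and two strategies per agent, whose entries agree with probability $g<1$. For small $\alpha$ we determine, up to constant factors, which small overlaps with a single resource occur among the stationary states of a typical sample. For $g>0$ we also find their quenched entropy to leading order. Koz{\l}owski and Marsili conjectured that the gap in the set of overlaps closes on the boundary of the retrieval phase. We prove that this is false. As $\delta=2/3-g$ decreases to zero, the gap closes at $\alpha$ of order $\delta^5$, while the ground states stay condensed at least up to order $\delta^{9/2}/\ln(1/\delta)$. We also prove that for every $g<1$ and small $\alpha$ there are exponentially many Nash equilibria with a macroscopic overlap. Each attracts the learning dynamics from a macroscopic distance, up to an arbitrarily small fraction of the agents.
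\end{abstract}

\section{Introduction}

Agents who gain by acting alike can lock into a common choice, such as a fashion or a location. A basic question about such a population is which crowd sizes can sustain themselves. If only very small and very large crowds are stable, a crowd is a distinct state of the system. If all intermediate sizes are stable too, there is no such distinction.

Koz{\l}owski and Marsili \cite{KM} studied this question in the majority game. Its stationary states are fixed points in a landscape of Hopfield type \cite{Hopfield}, and the size of a crowd is the overlap with a pattern. Their replica symmetric calculation gives a retrieval phase for $g<2/3$, with a boundary $\alpha_c\propto(2/3-g)^4$ near its end point. Their annealed count of stationary states shows a gap between the overlaps near zero and those near the retrieval value. They conjectured that in a typical sample this gap disappears exactly on the phase boundary. The quenched entropy, which would decide the matter, was left open.

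The same difficulty is known in the Hopfield model. Gardner \cite{Gardner} found that the annealed gap closes at $\alpha\approx0.113$, below the replica capacity $0.138$ \cite{AGS}. This does not settle the question, because a large average number of states need not mean that a typical sample has any. Rigorous work on retrieval has concentrated on energy barriers and first moment bounds \cite{Newman,KP,Talagrand,FST}. The recent formulae for the free energy \cite{Ali,CCM} concern equilibrium and do not count fixed points. For Ising spin glasses in a field, the annealed number of stable states is computed in \cite{MW}. The closest existence results are those of \cite{DGZ,MSS}, which use the second moment method for models of Sherrington--Kirkpatrick type without a field.

We show that, at small $\alpha$, a small overlap $b$ occurs when an explicit mean field force $\Phi(b)$ is below a small multiple of $\sa$. It does not occur when the force exceeds a large multiple of $\sa$. Near $g=2/3$ this disproves the conjecture: the gap closes deep inside the retrieval phase, with a different critical exponent. It also shows that, at small $\alpha$, fully strategic agents can sustain crowds when $g\geq2/3$, where the phase diagram of \cite{KM} has no retrieval.

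The main task is to prove existence in the presence of the strong random field which the game contains. We absorb the field by an iteration of Bolthausen's type \cite{Bolthausen} and then apply the second moment method, as Ding and Sun did for the perceptron \cite{DS}. Following the idea of Achlioptas and Peres \cite{AP}, we count only a well chosen family of states. The new ingredient is the choice of this family (Lemma~\ref{tilt}), in which the work of balancing the field is spread over many scales. The boosting of a small probability by concentration is due to Frieze \cite{Frieze}. Together with Lindeberg's method \cite{Chatterjee}, such boosting is also used in \cite{DGZ}.

Section 2 recalls the game and section 3 states the results. Section 4 treats forbidden overlaps and the retrieval phase. Section 5 solves a problem for a single agent, which section 6 uses to count the stationary states. The last section discusses the results.

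\section{The model and its dynamics}

There are $N$ agents and $p=\lfloor\alpha N\rfloor$ resources. Agent $i$ has two strategies $a_{i\pm}\in\{\pm1\}^p$. The pairs $(a^\mu_{i+},a^\mu_{i-})$ are independent. Each has uniform marginals, and its two entries agree with probability $g<1$. Put
\[
\rho=1-g,\qquad \delta=\tfrac23-g,\qquad
\xi_i=\frac{a_{i+}-a_{i-}}2,\qquad \omega_i=\frac{a_{i+}+a_{i-}}2,\qquad \Omega=\sum_i\omega_i .
\]
A configuration $m\in\{\pm1\}^N$ produces the aggregate action $A(m)=\Omega+\sum_im_i\xi_i\in\R^p$. The learning dynamics of \cite{KM} is
\begin{equation}\label{dyn}
y_i(t+1)=y_i(t)+\frac{\epsilon}{p}\left[\xi_i\cdot A(m(t))-\eta|\xi_i|^2m_i(t)\right],\qquad m_i(t)=\sgn y_i(t),
\end{equation}
with $\epsilon>0$, $\eta\in[0,1]$ and ties broken arbitrarily. Here $|\cdot|$ is the Euclidean norm. The ground states are the maximisers of $|A|$. For $g=0$ the landscape is that of the Hopfield model.

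An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$ with all other parameters fixed.

\section{Stationary states}

A configuration is stationary if
\begin{equation}\label{stab}
m_i\,\xi_i\cdot A(m)>\eta|\xi_i|^2\qquad\text{for all }i.
\end{equation}
For $\eta=1$ we allow equality, so that the stationary states are the Nash equilibria, that is, the local maxima of $|A|$. W.h.p. no $\xi_i$ vanishes, and the set of stationary states then shrinks as $\eta$ grows.

As in \cite{KM}, we consider states with a crowd on one resource only:
\begin{equation}\label{window}
|A^1/N-b|\leq\eps,\qquad \max_{\mu\geq2}|A^\mu|\leq\eps N .
\end{equation}
We call $b$ \emph{realised} if, for every $\eps>0$, w.h.p. some Nash equilibrium satisfies (\ref{window}). We call $b$ \emph{forbidden} if, for some $\eps>0$, w.h.p. no stationary state with $\eta=0$ satisfies it. Both conclusions then hold for every $\eta$.

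A configuration $m$ is an \emph{$(f,\eps)$-attractor} if, for every $\eta$, each trajectory of (\ref{dyn}) which starts within Hamming distance $fN$ of $m$ is within distance $\eps N$ of $m$ at all large times.

For small $b$ define $x$, $\lambda_b=\lambda(x)$ and the force $\Phi(b)$ by
\begin{equation}\label{force}
\lambda(x)=\sqrt{2/\pi}\,\bigl(g+\rho e^{-x^2}\bigr),\qquad b=\sqrt2\,\rho x\lambda(x),\qquad \Phi(b)=\rho\erf x-b .
\end{equation}
Then
\begin{equation}\label{expand}
\Phi(b)=\frac{2\rho}{\sqrt\pi}\left[\delta x^3-\Bigl(\frac1{15}+\frac\delta2\Bigr)x^5+O(x^7)\right].
\end{equation}

\begin{theorem}\label{main}
Fix $g_0\in[0,1)$. There are positive constants $c,C,\alpha_0,b_0$ and a neighbourhood of $g_0$ in $[0,1)$ such that the following holds for $g$ in this neighbourhood, $0<\alpha\leq\alpha_0$ and $|b|\leq b_0$.
\begin{enumerate}
\item[(i)] Let $|\Phi(b)|\leq c\sa$. There is $f=f(\alpha)>0$ such that, for every $\eps>0$, w.h.p. at least
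\[
\exp\left\{N\left(\tfrac\alpha2\ln\tfrac1\alpha-C\alpha\right)\right\}
\]
Nash equilibria satisfy (\ref{window}) and are $(f,\eps)$-attractors. In particular $b$ is realised.
\item[(ii)] If $|\Phi(b)|\geq C\sa$, then $b$ is forbidden.
\item[(iii)] If $g_0>0$, then w.h.p. there are at most $\exp\{N(\frac\alpha2\ln\frac1\alpha+C\alpha)\}$ stationary states in all.
\end{enumerate}
\end{theorem}

For $g_0>0$, the quenched entropy at the overlaps in (i) is therefore $\frac\alpha2\ln\frac1\alpha+O(\alpha)$, for every $\eta$.

For small $\delta>0$ the force has a first positive zero $b_*\sim\sqrt{20\delta/3\pi}$, which is the retrieval overlap at zero load. The replica symmetric equation of \cite{KM} reads $\Phi=x\sqrt{2\alpha\rho}$. Its retrieval solution has overlap at most $b_*$ and exists up to $\alpha_c\propto\delta^4$.

\begin{theorem}\label{gap}
There are positive constants $c,C,\alpha_0,\delta_0$ such that, for $0<\delta\leq\delta_0$ and $0<\alpha\leq\alpha_0$:
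\begin{enumerate}
\item[(i)] if $\alpha\leq c\delta^5$, then $0$ and $b_*$ are realised and $b_*/2$ is forbidden;
\item[(ii)] if $\alpha\geq C\delta^5$, then every $b\in[-2b_*,2b_*]$ is realised;
\item[(iii)] if $\alpha\ln(1/\alpha)\leq c\delta^{9/2}$, then for some $\eps>0$ w.h.p. every ground state has $\max_\mu|A^\mu|>\eps N$.
\end{enumerate}
\end{theorem}

Take, for example, $\alpha=\delta^{19/4}$ with $\delta$ small. This point lies far below the replica symmetric boundary. By (iii) it lies in the retrieval phase in the strongest sense, since the ground states themselves are condensed. By (ii) the gap has already closed there. This disproves the conjecture.

Theorem~\ref{main} and (\ref{expand}) also give the width of the central band of overlaps, including that of the Hopfield model.

\begin{corollary}
Fix $g\in[0,1)$ with $g\neq2/3$. There are $c,C,b_0>0$ such that, for small $\alpha$, every $|b|\leq c\alpha^{1/6}$ is realised and every $b$ with $C\alpha^{1/6}\leq|b|\leq b_0$ is forbidden. At $g=2/3$ the same holds with $\alpha^{1/10}$.
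\end{corollary}

Below, $c$ and $C$ denote positive constants which may change from line to line. They never depend on $\alpha$, $b$, $\eps$ or $N$.

\section{Forbidden overlaps and the retrieval phase}

Let $\xi$ be an independent copy of $\xi_i$ and let $\gamma$ be a standard normal variable. W.h.p. $|\Omega|\leq2\sa N$ and the matrix $(\xi_i^\mu)$ has norm at most $C\sqrt N$, so that $|A(m)|\leq CN$ for all $m$. Moreover, w.h.p., for all unit vectors $u$ and all $t>0$,
\begin{gather}
\Bigl|\frac1N\sum_i|\xi_i\cdot u|-\E|\xi\cdot u|\Bigr|
+\Bigl|\frac1N\sum_i\xi_i^1\sgn(\xi_i\cdot u)-\E\,\xi^1\sgn(\xi\cdot u)\Bigr|\leq C\sa,\label{U1}\\
\Prob(|\xi\cdot u|<t)-\frac1N\#\{i:|\xi_i\cdot u|<t\}\leq C\sqrt{\Prob(|\xi\cdot u|<t)\,\alpha\ln(1/\alpha)} .\label{U2}
\end{gather}
The first process in (\ref{U1}) has subgaussian increments of size $|u-u'|/\sqrt N$, so Dudley's inequality applies. The second is controlled by the Vapnik--Chervonenkis bound for half-spaces and by bounded differences \cite[chapter 8]{Vershynin}.

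For (\ref{U2}) we use the relative deviation inequality \cite[Theorem 5.1]{BBL}. For a class of sets with shatter function $\mathsf S$, law $P$ and empirical measure $P_N$, it states that $\Prob(\sup(P-P_N)/\sqrt P>y)\leq4\mathsf S(2N)e^{-Ny^2/4}$. For slabs, $\ln\mathsf S(2N)\leq Cp\ln(1/\alpha)$.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
A stationary state has $m_i=\sgn(\xi_i\cdot A)$ and $A\ne0$. Hence
\[
A^1=\Omega^1+\sum_i\xi_i^1\sgn(\xi_i\cdot A),\qquad |A|^2=\Omega\cdot A+\sum_i|\xi_i\cdot A| .
\]
Comparison of second and fourth moments gives $\E|\xi\cdot u|\geq c$, so the second identity and (\ref{U1}) give $|A|\geq cN$.

Suppose that (\ref{window}) holds. Write $A^1=\hat bN$, $\sum_{\mu\geq2}(A^\mu)^2=\rho l^2N^2$ and $\hat x=\hat b/(\sqrt2\rho l)$. If $b_0$ is small, then $l\geq c$ and $\hat x$ is small. By the Berry--Esseen theorem, we may replace $\xi\cdot A/N$ by $\hat b\xi^1+\rho l\gamma$ in both expectations of (\ref{U1}), at a cost $O(\eps)$. Up to errors $O(\sa+\eps)$, the two identities become
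\[
\hat b=\rho\erf\hat x,\qquad \hat b^2+\rho l^2=\hat b\rho\erf\hat x+\rho l\lambda(\hat x).
\]
To the same accuracy, $l=\lambda(\hat x)$, so $\hat x$ is the $x$ of (\ref{force}) and $\Phi(b)=0$. Now take $\eps=\sa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}, given Theorem \ref{main}]
By (\ref{expand}), $|\Phi|\leq C\delta^{5/2}$ on $[-2b_*,2b_*]$ and $\Phi(b_*/2)\geq c\delta^{5/2}$. Parts (i) and (ii) follow from Theorem~\ref{main} with $g_0=2/3$.

For (iii), let $F(u)=N^{-1}(\Omega\cdot u+\sum_i|\xi_i\cdot u|)$, so that $\max_m|A|/N=\max_{|u|=1}F(u)$. Let $v$ maximise $F$ over the unit vectors with $v^1=0$ and $\|v\|_\infty\leq\sqrt\eps$. We choose $v$ independently of the first resource. By (\ref{U1}), $F(v)=\sqrt{2\rho/\pi}+O(\sa+\sqrt\eps)$.

Suppose that $\|A(m)\|_\infty\leq\eps N$, and set the first coordinate of $A$ to zero. The resulting vector either has norm below $\sqrt\eps N$ or has an admissible direction. In both cases $|A(m)|/N\leq F(v)+\eps$.

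Let $e$ be the first coordinate vector and $t=\sqrt{2\rho\delta}$. The law of large numbers for the first resource, followed by (\ref{U2}) integrated over $(0,t)$, gives w.h.p.
\begin{align*}
F(v+te)-F(v)&=\frac\rho N\sum_i(t-|\xi_i\cdot v|)_++o_N(1)\\
&\geq\rho\,\E(t-\sqrt\rho|\gamma|)_+-Ct^{3/2}\sqrt{\alpha\ln(1/\alpha)}-C\eps^{1/4}.
\end{align*}
The main term equals $\sqrt{2\rho/\pi}\,\rho\,(\delta-\delta^2/6+\delta^3/30)+O(\delta^4)$. It exceeds $\sqrt{2\rho/\pi}\,(\sqrt{1+t^2}-1)$ by $\sqrt{2\rho/\pi}\,\frac{43}{270}\delta^3+O(\delta^4)$. Therefore
\[
\frac{F(v+te)}{\sqrt{1+t^2}}\geq F(v)+c\delta^3-C\delta^{3/4}\sqrt{\alpha\ln(1/\alpha)}-C\eps^{1/4}.
\]
Under the hypothesis of (iii), this exceeds $F(v)+\eps$ when $\eps$ is small.
\end{proof}

\section{The single agent problem}

We look for states in which $(A^\mu)_{\mu\geq2}$ is proportional to a unit vector $\bar u+v$. The centre $\bar u$ lies in a few directions selected by the disorder, and $v$ is free to move in the others. The two parts contribute fields $X$ and $Z$ on an agent. In this section we design the joint law of these fields.

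\subsection{A tilt spread over many scales}

Fix $q\in(0,1)$ and $\sigma^2=1-q$. Let $X\sim N(0,q)$ and $Z\sim N(0,\sigma^2)$ be independent. We write $\|\cdot\|$ for the $L^2$ norm, and $\Pi_k$ for the projection on Hermite degree $k$ in $Z$ with the other variables fixed. Let $Z^*$ be a copy of $Z$ with correlation $t$, and let $f^*$ be the function $f$ evaluated at $Z^*$. Then
\begin{equation}\label{mehler}
\E_t(ff^*)=\sum_kt^k\|\Pi_kf\|^2 .
\end{equation}
Define
\[
\psi(y)=\E\sgn(y+Z),\quad \Gamma(t)=\tfrac2\pi\arcsin t,\quad a^2=\Gamma'(q)=\E\psi'(X)^2,\quad
R(t)=\frac{\Gamma(q+\sigma^2t)-\Gamma(q)}{1-\Gamma(q)} .
\]

\begin{lemma}\label{tilt}
(a) For $|t|\leq1$ we have $|R(t)|\leq|t|$ and $1-R(t)^2\geq\sqrt{1-t^2}$. Also $\max_{[-1,0]}|R|<1$.

(b) There are $\theta<1$ and a finite sum $\tau(X,Z)=\sum_{k\geq2}\tau_k$, with $\tau_k=\Pi_k\tau$, such that
\begin{gather}
\E\left[\tau\Bigl(\frac Z{\sigma^2}-\frac Xq\Bigr)\sgn(X+Z)\right]=2a,\label{need}\\
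\sum_k\|\tau_k\|^2\frac{t^k}{1+t^k}\leq-\frac\theta4\ln(1-t^2)\qquad(0\leq t<1).\label{budget}
\end{gather}
\end{lemma}

\begin{proof}
(a) The Taylor coefficients of $R$ are non-negative and sum to one. The constant term vanishes and the next two are positive. This gives the first and last claims, and $|R(t)|\leq R(|t|)$. For $t\geq0$,
\[
1-R(t)=\frac{\arccos(1-\sigma^2(1-t))}{\arccos(1-\sigma^2)} .
\]
The function $s^{-1/2}\arccos(1-s)$ has positive Taylor coefficients, so $\ln\arccos(1-s)$ is convex in $\ln s$. The ratio therefore decreases with $\sigma^2$, and $R(t)\leq\Gamma(t)$. Finally, $1-\Gamma(t)^2\geq\sqrt{1-t^2}$ is the inequality $1-4\phi^2/\pi^2\geq\cos\phi$ at $\phi=\arcsin t$. It follows from the product formula for the cosine.

(b) Let $r=(Z/\sigma^2-X/q)\sgn(X+Z)$. The linear factor is uncorrelated with $X+Z$ and has covariance $t-1$ with $X+Z^*$. Gaussian integration by parts gives
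\[
\E_t(rr^*)=\Bigl(\frac t{\sigma^2}+\frac1q\Bigr)\Gamma(q+\sigma^2t)+(1-t)^2\,\Gamma'(q+\sigma^2t).
\]
Put $\ell=(1-q)/(1+q)$. Then
\[
\Gamma'(q+\sigma^2t)=\frac{a^2}{\sqrt{(1-t)(1+\ell t)}}=a^2\sum_nM_nt^n,
\]
where $M_n=\E Y^n\geq0$ and $Y$ has the arcsine law on $[-\ell,1]$. By (\ref{mehler}), for $k\geq2$ we have $\|\Pi_kr\|^2=a^2d_k$, where
\[
d_k=\frac{M_{k-2}}{k-1}+\frac{2\ell}{1-\ell}\,\frac{M_{k-1}}k+\E\,Y^{k-2}(1-Y)^2 .
\]
Since $M_1=(1-\ell)/2$ and $\E(1-Y)^2(1+Y)=(1+\ell)^2(7-5\ell)/16\geq7/16$, we get $d_2+d_3\geq27/16$.

Next we bound $\Sigma_j=\sum_{k=4j}^{4j+3}d_k$ for $j\geq1$. The third terms of the $d_k$ add up to $\E\,Y^{4j-2}(1-Y)^2(1+Y)(1+Y^2)\geq0$. For even $n$, the polynomial $y^n/(n+1)+y^{n+1}/(n+2)$ is non-negative on $[-1,1]$, so we may discard $Y<0$ in its expectation. On $[0,1]$ the density of $Y$ is at least $1/(\pi\sqrt{(1+\ell)(1-y)})$. Also $\int_0^1y^n(1-y)^{-1/2}dy\geq\sqrt{\pi/(n+1)}$. Thus, for even $n$,
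\[
\frac{M_n}{n+1}+\frac{M_{n+1}}{n+2}\geq\frac{(n+1)^{-3/2}+(n+2)^{-3/2}}{\sqrt{\pi(1+\ell)}} .
\]
Apply this to the first terms with $n=4j-2$ and $n=4j$, and to the second terms with $n=4j$. The last two summands of $\sum_{l=4j-1}^{4j+2}l^{-3/2}$ make up more than a quarter of it. Hence
\[
\Sigma_j\geq\frac{1+\ell/2}{\sqrt{\pi(1+\ell)}}\sum_{l=4j-1}^{4j+2}l^{-3/2}\geq\frac{(j+1/8)^{-3/2}}{2\sqrt\pi}.
\]

Group the degrees into $I_1=\{2,\dots,7\}$ and $I_j=\{4j,\dots,4j+3\}$ for $j\geq2$. Set $\nu_2=\nu_3=1$ and $\nu_k=1/2$ for $k\geq4$. Then $t^k/(1+t^k)\leq\nu_kt^{2j}$ for $k\in I_j$. On each $I_j$, take $\tau_k$ to be a common positive multiple of $\Pi_kr/\nu_k$, normalised by $\sum_{I_j}\nu_k\|\tau_k\|^2=1/(4j)$. This gives (\ref{budget}) with $\theta=1$, and
\begin{align*}
\frac1a\sum_k\E(\tau_kr)&=\frac12\sqrt{d_2+d_3+2\Sigma_1}+\sum_{j\geq2}\sqrt{\frac{\Sigma_j}{2j}}\\
&\geq0.73+(16\pi)^{-1/4}\sum_{j\geq2}(j+\tfrac18)^{-5/4}\geq0.73+0.375\times3.5>2 .
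\end{align*}
Here the trapezoid rule bounds the last sum from below by $4(17/8)^{-1/4}+\frac12(17/8)^{-5/4}>3.5$. Keep finitely many groups, enough for the total to exceed $2$, and scale $\tau$ down until (\ref{need}) holds.
\end{proof}

\subsection{Self-consistency}

Let $S=(\zeta,\gamma_0,\gamma_1,\dots)$, where $\zeta$ has the law of $\xi^1/\sqrt\rho$ and the $\gamma_k$ are standard normal. These variables and $Z$ are independent.

A \emph{frame} is an orthonormal sequence $F_1,\dots,F_K$ in $L^2$ in which $F_k$ depends only on $\zeta,\gamma_0,\dots,\gamma_{k-1}$. We put $F_0=0$ and $c_k=\gamma_k+\sa F_k$. To \emph{append} a function of $\zeta,\gamma_0,\dots,\gamma_K$ is to add its normalised component orthogonal to the frame, if that component is not zero. Vectors in $\R^{K+1}$ are padded with zeros as the frame grows.

Put $h=\sqrt{g/\rho}$, let $h_0$ be its value at $g_0$, and set $L_0=100/(1-g_0)$. If $g_0>0$, choose $q$ so that
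\begin{equation}\label{AT}
q\Gamma'(q)-\Gamma(q)=h_0^2,
\end{equation}
and take $\tau,\theta$ from Lemma~\ref{tilt}. The left side increases from $0$ to $\infty$, so $q$ exists. Equation (\ref{AT}) is the marginality condition familiar from spherical spin glasses \cite{CS}. If $g_0=0$, put $\tau=0$ and $\theta=0$.

From now on $o(1)$ denotes a quantity which tends to zero as $\alpha,b\to0$ and $g\to g_0$, uniformly in $\eps$.

\begin{proposition}\label{site}
Let $\kappa>0$. If $g_0=0$, let $q>0$ be small enough given $\kappa$. There are $M,c>0$ such that the following holds whenever $\alpha$, $|b|$ and $|g-g_0|$ are small and $|\Phi(b)|\leq c\sa$.

There are $\lambda\in[3/4,1]$ and $\beta=b/(\sqrt\rho\,\lambda)$, and for every $\eps>0$ a frame, a vector $\bar u$ with $|\bar u|^2=q$ and a function $w(S,Z)$, such that, with
\[
X=\sum_k\bar u_k\gamma_k,\qquad H=\beta\zeta+\sum_k\bar u_kc_k,\qquad m=\sgn(H+Z),\qquad \bar m=\E_Z(wm),
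\]
we have:
\begin{enumerate}
\item[(W1)] $w=(1+\sa\,\hat\tau)\one\{|H+Z|\geq L_0\alpha\}$ with $|\hat\tau|\leq M$ and $\|\hat\tau-\tau\|\leq\kappa$, and $\sup|H-X|=o(1)$;
\item[(W2)] $\E_Zw=1$, $\E_Z(wZ)=0$, and $\bar m$ lies in the span of the frame;
\item[(W3)] the residuals
\[
\E(c_k\bar m)+h\sa\,\one_{k=0}-\lambda\bar u_k\ \ (0\leq k\leq K),\qquad \E(\zeta\bar m)-\lambda\beta,\qquad \E(wZm)-\lambda\sigma^2
\]
form a vector of norm at most $\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The centre.} Suppose first that $g_0>0$. Start from $u^0=(\sqrt q,0,\dots)$. Given $u^n$, put $X_n=\sum_ku_k^n\gamma_k$, append $\psi(X_n)$, and define
\[
a\,u_k^{n+1}=h_0\one_{k=0}+\E[F_k\psi(X_n)] .
\]
By (\ref{AT}), $|u^n|^2=q$ for all $n$. Also $u^1\cdot u^0\geq0$ and $u^{n+1}\cdot u^n=[h_0^2+\Gamma(u^n\cdot u^{n-1})]/a^2$. This recursion is given by an increasing, strictly convex map of $[0,q]$ which is tangent to the diagonal at $q$. Hence $u^{n+1}\cdot u^n\to q$.

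Take $\bar u=u^n$ with $n$ large. Then $H=\beta\zeta+X+\sa\,\varphi$, where $\varphi=\psi(X_{n-1})/a$ is bounded and close to $\psi(X)/a$ in $L^2$.

\emph{A first choice of $w$.} Let $\tilde\tau(X,Z)$ be bounded and close to $\tau$ in $L^2$, with $\Pi_0\tilde\tau=\Pi_1\tilde\tau=0$. It is obtained by truncating $\tau$ and subtracting $X$-dependent multiples of $1$ and $\sgn Z$. Set
\[
w=\bigl(1+\sa\,\tilde\tau+a_0(S)+a_1(S)\sgn Z\bigr)\one\{|H+Z|\geq L_0\alpha\}.
\]
The conditions $\E_Zw=1$ and $\E_Z(wZ)=0$ are a linear system for $a_0,a_1$. Its matrix is $\operatorname{diag}(1,\E|Z|)+O(\alpha)$ and its right side is $O(\alpha)$, so $a_0,a_1=O(\alpha)$. Uniformly in $S$,
\[
\bar m=\psi(\beta\zeta+X)+\sa\left\{\psi'(X)\varphi+\E_Z[\tilde\tau\sgn(X+Z)]+o(1)\right\}.
\]
Append $\bar m$, and choose
\[
\lambda=\lambda_b+\sa\,\lambda_1,\qquad \lambda_1=\frac{\E\psi(X)\psi''(X)}a+\frac{\E[\tau Z\sgn(X+Z)]}{\sigma^2}.
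\]
With $x=\beta/\sqrt{2\rho}$ we have
\[
\E\psi'(\beta\zeta+X)=\lambda(x)=\lambda_b+o(\sa),\qquad \E\,\zeta\psi(\beta\zeta+X)=\sqrt\rho\erf x .
\]

We now compute the residuals, divided by $\sa$. We ignore errors which are $o(1)$, and errors which can be made arbitrarily small by the choice of $n$ and $\tilde\tau$. The second residual is $\Phi(b)/\sqrt{\rho\alpha}$. The third vanishes by the choice of $\lambda_1$, since $\E[Z\sgn(H+Z)]=\sigma^2\E\psi'(H)$.

In the first residual, the terms $h\one_{k=0}+\E(F_k\bar m)$ contribute $a\bar u$. The term $\psi'(X)\varphi$ contributes $\bar u\,\E[X\psi'\psi]/(qa)=\bar u\,(a+\E\psi\psi''/a)$. The total is
\[
\bar u\left\{2a+\frac{\E\psi\psi''}a+\frac{\E[\tau X\sgn(X+Z)]}q-\lambda_1\right\},
\]
which vanishes by (\ref{need}). So, with $c$ small, the residuals are an arbitrarily small multiple of $\sa$.

If $g_0=0$, take instead $\bar u=u^0$ and $\tilde\tau=\varphi=\lambda_1=0$. The residuals are then at most $\sa\,(\sqrt{\Gamma(q)}+Cc+o(1))$, and the same conclusion holds for small $q$.

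\emph{Corrections.} Write the residuals as $\sa\,((\Delta_k),\Delta_\zeta,\Delta_Z)$, and put $Y=\Delta_\zeta\zeta+\sum_k\Delta_k\gamma_k$. We have $\E Y^4\leq C\|Y\|^4$ and $\E H^2\leq C$. So there is a constant $L$ such that $\Prob(|H|>L)\leq1/10$ and
\[
\hat Y=Y\one\{|Y|\leq L\|Y\|,\ |H|\leq L\}\quad\text{satisfies}\quad\|Y-\hat Y\|\leq\|Y\|/10 .
\]
For $|H|\leq L$, the functions $1,Z,m,Zm$ of $Z$ have a uniformly invertible Gram matrix on the set $1\leq|H+Z|\leq2$. Hence there are bounded functions $D_1,D_2$, supported on this set, whose $\E_Z$-products with these four functions are $(0,0,1,0)$ and $(0,0,0,1)$. Replace $w$ by
\[
w-\sa\,\bigl(\hat YD_1+\Delta_Z\one\{|H|\leq L\}D_2\bigr)
\]
and append $\hat Y$.

This leaves $H$ unchanged, preserves (W2), and changes $\bar m$ by $-\sa\,\hat Y$. The norm of $((\Delta_k),\Delta_\zeta)$ is multiplied by at most $1/10+\sa$, and $|\Delta_Z|$ by at most $1/10$. Finitely many repetitions give (W3). The changes in $\hat\tau$ are summable geometrically, and their total is at most $C$ times the initial norm of $\Delta$. This $C$ is uniform for $q\leq1/2$, as the case $g_0=0$ requires. This proves (W1).
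\end{proof}

\section{Number of stationary states}

\subsection{The upper bound}

We prove Theorem~\ref{main}(iii). Condition on the $\xi_i$. W.h.p. the $\Omega^\mu$ are then independent sums of at least $gN/2$ random signs. So $\Omega$ takes any given value with probability at most $(C/N)^{p/2}$.

The vector $A$ of a stationary state determines $m_i=\sgn(\xi_i\cdot A)$, and hence determines $\Omega$. There are at most $(CN^2/p)^{p/2}$ integer vectors with $|A|\leq CN$. The conditional mean number of stationary states with $|A|\leq CN$ is therefore at most $(C/\alpha)^{p/2}$. Markov's inequality finishes the proof.

The rest of this section proves Theorem~\ref{main}(i).

\subsection{The second moment}

Take the objects of Proposition~\ref{site}, with $\eps$ small, and write $\E_wf=\E(wf)$. Put
\[
\tilde m=m-\bar m,\qquad V=\E_w\tilde m^2=1-\Gamma(q)+o(1),\qquad I=\E_w\ln w\leq\E(w-1)^2\leq C\alpha .
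\]
Choose bounded functions $\tilde\tau_k(X,Z)$ with $\Pi_0\tilde\tau_k=\Pi_1\tilde\tau_k=0$ and $\sum_k\|\tilde\tau_k-\tau_k\|\leq\kappa$. Fix a finite list of $\E_w$-integrable test functions which includes $\ln w$, $\tilde m^2$, $Z\tilde m$ and the $\tilde\tau_k$.

Let $S_1,\dots,S_N$ be independent copies of $S$. Let $\tilde G$ be an independent $N\times n$ standard Gaussian matrix, where $n=p-K-2$. For $v\in\R^n$ with $|v|=\sigma$, put $z=\tilde Gv$ and evaluate functions of $(S,Z)$ at the points $(S_i,z_i)$. In particular $v$ defines a configuration $m$. We write $\langle\cdot\rangle$ for the average over agents and $\|f\|_N^2=\langle f^2\rangle$.

For $\eps_1>0$, call $v$ \emph{good} if:
\begin{enumerate}
\item[(a)] $w(S_i,z_i)>0$ for all $i$, and $|\langle f\rangle-\E_wf|\leq\eps_1$ for every test function $f$;
\item[(b)] the component of $\tilde G^T\tilde m/N$ orthogonal to $v$ has norm at most $\eps_1$.
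\end{enumerate}
A good $v$ satisfies
\begin{equation}\label{fix}
|\tilde G^T\tilde m/N-\hat\lambda v|\leq C\eps_1,\qquad \hat\lambda=\E_w(Zm)/\sigma^2=\lambda+O(\eps)\geq\tfrac12 .
\end{equation}

\begin{lemma}\label{second}
Let $\kappa$ be small, depending only on $\tau$ and $\theta$. Let $\alpha$, $|b|$ and $|g-g_0|$ be small, independently of $\eps$ and of the list. Then for small $\eps_1$ and large $N$, with probability at least $e^{-O(\eps_1)N}$, the good vectors give at least $e^{sN}$ distinct configurations, where $s=\frac\alpha2\ln\frac1\alpha-C\alpha$.
\end{lemma}

\begin{proof}
The symbols $\lesssim$, $\gtrsim$ and $\approx$ ignore factors $e^{O(\eps_1)N}$. Let $\mathcal V$ be the normalised measure of the good set on the sphere.

For fixed $v$, the law of large numbers under $\E_w$ shows that (a) has probability $\gtrsim e^{-NI}$. Given $S$ and $z$, the vector in (b) is Gaussian with variance $\langle\tilde m^2\rangle/N$ in each of $n-1$ directions. So (b) has conditional probability $\approx\mathcal B$, where $\mathcal B=(e\eps_1^2/\alpha V)^{n/2}$. Thus $\E\mathcal V\gtrsim e^{-NI}\mathcal B$.

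Now take $v,v^*$ with $v\cdot v^*=\sigma^2t$, and put $\hat R=\langle\tilde m\tilde m^*\rangle/(\|\tilde m\|_N\|\tilde m^*\|_N)$. Condition on $S,z,z^*$, and suppose that (a) holds for both vectors. We bound the joint Gaussian density in the directions orthogonal to $v,v^*$ by its maximum. This shows that (b) holds for both with probability $\lesssim\min\{\mathcal B^2(1-\hat R^2)^{-n/2},\mathcal B\}$. The density of $t$ is $\approx(1-t^2)^{(n-3)/2}$.

If both vectors are good, (\ref{fix}) gives, for each choice of sign,
\begin{equation}\label{cross}
|v\pm v^*|\leq2|\langle\gamma_\pm(\tilde m\pm\tilde m^*)\rangle|+C\eps_1,\qquad \gamma_\pm=\frac{z\pm z^*}{|v\pm v^*|}.
\end{equation}
The $\gamma_\pm$ are standard Gaussian vectors. Let $\mathcal A$ be the event that (a) holds for both vectors and that (\ref{cross}) holds. To prove $\E\mathcal V^2\lesssim(\E\mathcal V)^2$, it is enough to show, uniformly in $t$, that
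\begin{equation}\label{goal}
e^{2NI}\,\E_t\bigl[\Lambda^{n-3};\mathcal A\bigr]\lesssim1,\qquad
\Lambda^2=(1-t^2)\min\Bigl\{\frac1{1-\hat R^2},\frac\alpha{\eps_1^2}\Bigr\}.
\end{equation}

\emph{Atypical $\hat R$.} Choose the sign opposite to that of $\hat R$. On $\mathcal A$ we then have $\|\tilde m\pm\tilde m^*\|_N\leq C(1-\hat R^2)^{1/2}+C\eps_1$. Since $\sqrt{1-t^2}\leq|v\pm v^*|/\sigma$, (\ref{cross}) gives
\begin{equation}\label{Lam}
\Lambda\leq C\bigl\|\gamma_\pm\one\{\tilde m\pm\tilde m^*\neq0\}\bigr\|_N+C\sa .
\end{equation}
In particular $\E_t[\Lambda^{2(n-3)};\mathcal A]\leq C^n$. For fixed $\kappa_1>0$, Hoeffding's inequality bounds the probability of $\mathcal A\cap\{|\hat R-R(t)|>\kappa_1\}$ by $e^{-cN}$. By the Cauchy--Schwarz inequality, this event is negligible in (\ref{goal}) when $\alpha$ is small. We therefore assume $|\hat R-R(t)|\leq\kappa_1$.

\emph{The range $|t|\geq t_1$.} Take $t_1$ close to $1$, and let $2\kappa_1=1-\max_{[-1,t_1]}|R|$, which is positive by Lemma~\ref{tilt}(a). For $t\leq-t_1$ we have $\Lambda^2\leq C(1-t_1^2)$, with $C$ independent of $t_1$.

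For $t\geq t_1$, $\hat R$ is close to $1$. So $m$ and $m^*$ differ on at most $f_1N$ agents, where $f_1\to0$ as $t_1\to1$. The largest $\|\cdot\|_N$-norm of $\gamma_-$ on a set of this size has mean at most $C\sqrt{f_1\ln(e/f_1)}$, and it is $N^{-1/2}$-Lipschitz in $\gamma_-$. By (\ref{Lam}) and Gaussian concentration, the expectation in (\ref{goal}) is at most $(C\sqrt{f_1\ln(e/f_1)}+C\sa)^{n-3}$. As $I\leq C\alpha$, a fixed $t_1$ gives (\ref{goal}) in both cases.

\emph{The range $|t|\leq t_1$.} Put
\[
\vartheta_k=\frac{|t|^k}{1+|t|^k},\qquad T=\sum_k\vartheta_k\tilde\tau_k=O(t^2),\qquad W=we^{-\sa T}.
\]
On $\mathcal A$ we have
\begin{equation}\label{cher}
e^{2NI}\lesssim e^{2N\sa\,\E_wT}\prod_iW_iW_i^* .
\end{equation}
We evaluate $\E_t(WW^*)$ by (\ref{mehler}). From (W1), (W2) and $\Pi_0T=\Pi_1T=0$,
\[
\|\Pi_0W\|^2=1-2\sa\,\E_wT+\alpha\|T\|^2+o(\alpha)t^2,\qquad \|\Pi_1W\|=O(\alpha t^2).
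\]
For the higher degrees, write $W=1+\sa(\hat\tau-T)+W_0+O(\alpha)$. Here $W_0$ is bounded and supported on $|H+Z|<L_0\alpha$. The joint density of $Z,Z^*$ at correlation $t_1$ is bounded, so
\[
\sum_{k\geq2}|t|^k\|\Pi_kW_0\|^2\leq(t/t_1)^2\,\E_{t_1}(W_0W_0^*)=O(\alpha^2t^2).
\]
Moreover $\hat\tau-T$ is within $2\kappa$ of $\sum_k(1-\vartheta_k)\tau_k$ in $L^2$. Since $\vartheta_k^2+(1-\vartheta_k)^2|t|^k=\vartheta_k$, we obtain
\begin{equation}\label{weights}
\ln\E_t(WW^*)+2\sa\,\E_wT\leq\alpha\Bigl[\sum_k\vartheta_k\|\tau_k\|^2+(C_\tau\kappa+o(1))t^2\Bigr],
\end{equation}
where $C_\tau$ depends only on $\|\tau\|$.

It remains to average $\Lambda^{n-3}$ under the product law with weights $W_iW_i^*$. We have $\Pi_0(W\tilde m)=O(\sa\,t^2)$, and $W\tilde m$ is within $o(1)$ of $\sgn(X+Z)-\psi(X)$ in $L^2$. By (\ref{mehler}), the mean of $\tilde m\tilde m^*/V$ under this law is $R(t)+o(1)|t|$.

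Let $D$ be the deviation of $\langle\tilde m\tilde m^*\rangle/V$ from this mean. By Taylor's formula and $|R(t)|\leq|t|$,
\[
-\tfrac12\ln(1-\hat R^2)\leq-\tfrac12\ln(1-R(t)^2)+o(1)t^2+C(|tD|+D^2)+O(\eps_1).
\]
Hoeffding's inequality shows that $e^{Cn(|tD|+D^2)}$ has mean at most $Ce^{C\alpha^2t^2N}$. Combining this with (\ref{cher}) and (\ref{weights}), the left side of (\ref{goal}) is $\lesssim e^{\alpha N\Psi(t)}$, where
\begin{align*}
\Psi(t)&=\frac12\ln\frac{1-t^2}{1-R(t)^2}+\sum_k\vartheta_k\|\tau_k\|^2+(C_\tau\kappa+o(1))t^2\\
&\leq\frac{1-\theta}4\ln(1-t^2)+(C_\tau\kappa+o(1))t^2 .
\end{align*}
The inequality is Lemma~\ref{tilt}. If $C_\tau\kappa\leq(1-\theta)/8$, then $\Psi\leq0$. This proves (\ref{goal}).

\emph{Counting.} By the Paley--Zygmund inequality, $\mathcal V\geq\frac12\E\mathcal V$ with probability $\gtrsim1$. By (\ref{fix}), the good vectors with a given configuration lie in a ball of radius $C\eps_1$, so they have measure $\lesssim(C\eps_1)^n$. The number of configurations is thus $\gtrsim e^{-NI}\mathcal B(C\eps_1)^{-n}\geq(c/\alpha)^{n/2}$.
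\end{proof}

\subsection{Gaussian strategies}

In the game, put $\zeta_i=\xi_i^1/\sqrt\rho$. For $\mu\geq2$ put $G_{i\mu}=\xi_i^\mu/\sqrt\rho$ and $G'_{i\mu}=\omega_i^\mu/\sqrt\rho$, and define
\[
B(m)=\frac1N\sum_i(G'_i+m_iG_i)=\frac{(A^\mu)_{\mu\geq2}}{\sqrt\rho\,N}.
\]
The pair $(G_{i\mu},G'_{i\mu})$ is centred, with covariance $\operatorname{diag}(1,h^2)$. The \emph{Gaussian game} replaces these pairs by independent Gaussian ones with the same covariance, and keeps $\zeta$. Let $r_N=N^{-1/2}\ln N$.

\begin{lemma}\label{gauss}
Let $\eps,\eps_2>0$ and let $N$ be large. In the Gaussian game, with probability at least $e^{-\eps_2N}$, at least $\frac12e^{sN}$ configurations satisfy $\|B\|_\infty\leq r_N/4$ and
\begin{equation}\label{approx}
|B|\leq\lambda+C\eps,\quad |\langle\zeta m\rangle-\lambda\beta|\leq C\eps,\quad
\bigl\|\bigl(L_0\alpha-m\,(\beta\zeta+GB/\lambda)\bigr)_+\bigr\|_N\leq C\eps .
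\end{equation}
\end{lemma}

\begin{proof}
Write $N^{-1}\sum_iG'_i=\hat he_0$ with $|e_0|=1$, so that $\hat h\to h\sa$ in probability. Put $\gamma_0=Ge_0\in\R^N$ and $P_0=\mathrm{Id}$. We reveal $G$ one direction at a time.

At step $k\geq1$, let $f_k$ be $F_k$ evaluated on the rows of $(\zeta,\gamma_0,\dots,\gamma_{k-1})$. Let $\hat f_1,\dots,\hat f_k$ be the Gram--Schmidt unit vectors of $f_1,\dots,f_k$, completed arbitrarily in degenerate cases. Let $P_k$ be the projection orthogonal to them.

By induction, the restriction of $G$ to $\{e_0,\dots,e_{k-1}\}^\perp$ is $P_{k-1}G^{(k)}$, where $G^{(k)}$ is standard Gaussian and independent of the past. Write $(G^{(k)})^T\hat f_k=\chi_ke_k$ with $\chi_k\ge0$ and $|e_k|=1$. Now resample the row of $G^{(k)}$ along $\hat f_k$. The resulting Gaussian matrix is independent of $\chi_k$ and $e_k$. Let $\gamma_k$ be its value on $e_k$, and let $G^{(k+1)}$ be its restriction to the remaining directions.

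After $K$ steps,
\[
Ge_k=P_k\gamma_k+\chi_k\hat f_k\quad(1\leq k\leq K),\qquad G=P_K\tilde G\ \text{ on }\{e_0,\dots,e_K\}^\perp .
\]
The rows $S_i$ of $(\zeta,\gamma_0,\dots,\gamma_K)$ and the matrix $\tilde G$ are as in Lemma~\ref{second}. They are independent of $\hat h$ and the $\chi_k$, and $\chi_k^2/N\to\alpha$ in probability. The norms of $G$ and $\tilde G$ are at most $3\sqrt N$ except with probability $e^{-cN}$.

Add $\zeta m$, $c_km$, $F_kZ$, $F_k\tilde m$, $F_jF_k$ and $F_j\gamma_k$ to the test functions. Let $v$ be good, and put $u=\sum_k\bar u_ke_k+v$, a unit vector. Up to errors in $\|\cdot\|_N$ which vanish with $\eps_1$, we have
\[
Ge_k=c_k,\qquad P_Kz=z,\qquad P_Km=P_K\tilde m=\tilde m .
\]
The last two relations use (W2). So $\beta\zeta+Gu$ is close to $H+z$, and $m_i(H_i+z_i)\geq L_0\alpha$ by (a). By (W3) and (\ref{fix}), $|B(m)-\lambda u|\leq C\eps$ and $|\langle\zeta m\rangle-\lambda\beta|\leq C\eps$. For small $\eps_1$, Lemma~\ref{second} thus gives $e^{sN}$ configurations satisfying (\ref{approx}), with probability at least $2e^{-\eps_2N}$.

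Finally, apply a common independent uniform rotation to the rows of $G$ and $G'$. This preserves their law and (\ref{approx}). Each of the vectors $B(m)$ then satisfies the bound on $\|B\|_\infty$ with probability tending to one. So at least half of them do, with probability at least $1/2$.
\end{proof}

\subsection{Binary strategies}

Call a configuration \emph{$\eps$-robust} if $m_i\,\xi_i\cdot A\geq18p$ for all but $\eps N$ agents.

\begin{lemma}\label{robust}
For every $\eps>0$, w.h.p. the majority game has at least $e^{(s-\alpha)N}$ $\eps$-robust configurations satisfying (\ref{window}).
\end{lemma}

\begin{proof}
Let $J:\R\to[0,1]$ be smooth, equal to $1$ below $L_0\alpha/2$ and to $0$ above $L_0\alpha$. Let $\mathcal U=\{u\in\R^{p-1}:|u|\leq2,\ \|u\|_\infty\leq r_N\}$. For a large constant $L$ define
\begin{gather*}
\mathcal D(m,u)=\bigl\langle J\bigl(m(\beta\zeta+Gu)\bigr)\bigr\rangle+(\langle\zeta m\rangle-\lambda\beta)^2,\qquad \Delta=\lambda u-B(m),\\
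\mathcal Z=\sum_m\int_{\mathcal U}e^{-LN\mathcal D}\,\Bigl(\frac{L^2N\lambda^2}\pi\Bigr)^{(p-1)/2}e^{-L^2N|\Delta|^2}\,du .
\end{gather*}
The Gaussian kernel has total mass one on $\R^{p-1}$. We write $\mathcal G$ for the corresponding Gibbs average. Constants $C_\alpha$ may depend on $\alpha$, and constants $C_L$ on $\alpha$ and $L$.

\emph{The Gaussian game.} Apply Lemma~\ref{gauss} with $\eps=1/L$. For each configuration it provides, the kernel gives mass at least $1/2$ to the points $u\in\mathcal U$ with $|\Delta|\leq1/L$. At these points $\mathcal D\leq C_\alpha/L^2$, because $J(y)\leq C_\alpha(L_0\alpha-y)_+^2$. So $\ln\mathcal Z\geq N(s-C_\alpha/L)>0$ with probability $e^{-o(N)}$.

When $\mathcal Z\geq1$, the tail of the kernel gives $\mathcal G(|\Delta|)\leq2$. Hence $\max(\ln\mathcal Z,0)$ is $C_L\sqrt N$-Lipschitz in the Gaussian variables. Changing one $\zeta_i$ changes it by at most $C_L$. Its deviations of order $N$ are therefore exponentially unlikely. It follows that, after enlarging $C_\alpha$, w.h.p.
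\begin{equation}\label{logZ}
\ln\mathcal Z\geq N(s-C_\alpha/L).
\end{equation}

\emph{A moment bound.} Suppose only that the pairs $(G_{i\mu},G'_{i\mu})$ are independent, centred and uniformly subgaussian. We claim that
\begin{equation}\label{six}
\E\,\mathcal G(\Delta_\mu^6)\leq C_Lr_N^6 .
\end{equation}
By Chebyshev's association inequality, deleting the factor $e^{-L^2N\Delta_\mu^2}$ from the weight can only increase $\mathcal G(\Delta_\mu^6)$. Call the new average $\mathcal G_1$. Let $\mathcal G_0$ be obtained from it by also setting column $\mu$ to zero in $\mathcal D$. Then $\mathcal G_0$ is independent of that column, and $\mathcal G_1$ has density proportional to $e^{-U}$ with respect to it.

For fixed $(m,u)$, the variable $U$ is a sum of $N$ independent terms, each with mean $O(r_N^2)$ and subgaussian norm $O(r_N)$. So $\E e^{\pm4U}\leq e^{C_L\ln^2N}$. Also $\Prob(|\Delta_\mu|>yr_N)\leq2e^{-cy^2\ln^2N}$ for $y\geq2$. The inequalities of Jensen and H\"older give
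\[
\E\,\mathcal G_1(|\Delta_\mu|>yr_N)\leq\E\Bigl[\mathcal G_0\bigl(\one\{|\Delta_\mu|>yr_N\}e^{-U}\bigr)\,\mathcal G_0(e^U)\Bigr]\leq e^{(C_L-cy^2)\ln^2N}.
\]
This proves (\ref{six}).

\emph{Comparison.} For $j\leq3$, the derivatives of order $j$ of $\ln\mathcal Z$ in $(G_{i\mu},G'_{i\mu})$ are bounded by $C_L\mathcal G((r_N+|\Delta_\mu|)^j)$. Replace the Gaussian pairs by the true ones, one at a time, and use Taylor's formula with integral remainder. The first two moments agree, and (\ref{six}) applies to every intermediate matrix.

So $\E\ln\mathcal Z$ changes by $O(N^2r_N^3)=o(N)$ in total. In both games, the Efron--Stein inequality and (\ref{six}) bound the variance of $\ln\mathcal Z$ by $O(N\ln^2N)$. Hence (\ref{logZ}) holds w.h.p. in the majority game too, again after enlarging $C_\alpha$.

\emph{Conclusion.} The pairs $(m,u)$ with $\mathcal D>1/L$ contribute at most $2^Ne^{-N}$ to $\mathcal Z$. Those with $|\Delta|>2/L$ contribute at most $2^{N+p/2}e^{-2N}$. So at least $\mathcal Z-2$ configurations admit a point $u\in\mathcal U$ with $\mathcal D\leq1/L$ and $|\Delta|\leq2/L$.

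For these, $A^1/N=b+O(L^{-1/2})$ and $\|B\|_\infty\leq r_N+2/L$. The vector $(\xi_i\cdot A/\rho N)_i$ is within $O(L^{-1/2})$ of $\lambda(\beta\zeta+Gu)$ in $\|\cdot\|_N$. All but $N/L$ agents have $m_i\lambda(\beta\zeta+Gu)_i\geq3L_0\alpha/8$. For large $L$, all but $\eps N$ agents therefore have $m_i\,\xi_i\cdot A\geq\rho L_0\alpha N/4\geq18p$.
\end{proof}

\subsection{Exact equilibria and their basins}

Choose $f=f(\alpha)>0$ so that there are at most $e^{p/2}$ signed sets of at most $4fN$ agents. For a fixed non-empty signed set $Q$, we have $\E\exp(|\sum_Q\pm\xi_i|^2/4|Q|)\leq2^{p/2}$. A union bound shows that w.h.p.
\begin{equation}\label{sparse}
\Bigl|\sum_{i\in Q}\pm\xi_i\Bigr|^2\leq4p|Q|\qquad\text{for all signs and all }|Q|\leq4fN .
\end{equation}
Let $m$ be $\eps$-robust and put $A=A(m)$. Take $\eps\ll\eps_3\leq f$.

\emph{An equilibrium near $m$.} Flipping a set $Q$ of $k=\lceil\eps_3N\rceil$ agents changes $|A|^2$ by
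\[
4\Bigl|\sum_Qm_i\xi_i\Bigr|^2-4\sum_Qm_i\,\xi_i\cdot A\leq16pk-72p(k-\eps N)+C\sqrt\eps N^2<0 .
\]
Here (\ref{sparse}) and $|A|\leq CN$ control the exceptional agents. Start from $m$ and make single flips which increase $|A|$, for as long as possible. This path never reaches distance $k$. It therefore ends at a Nash equilibrium $m^\circ$ within distance $\eps_3N$ of $m$.

\emph{Attraction.} Consider a trajectory of (\ref{dyn}) which starts within distance $fN$ of $m^\circ$. Let $d(t)$ be its distance from $m$, so that $d(0)\leq2fN$. Suppose that $d\leq4fN$ at all times before $t$. Let $\bar d$ and $\bar A$ be the averages of $d$ and of the aggregate action over these times. By (\ref{sparse}), $|\bar A-A|\leq4\sqrt{p\bar d}$.

Call an agent disturbed if $m_i\,\xi_i\cdot(\bar A-A)\leq-16p$. A set $Q$ of at most $4fN$ disturbed agents satisfies $16p|Q|\leq8p\sqrt{|Q|\bar d}$. So there are at most $\bar d/4$ disturbed agents in all.

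An agent who is neither exceptional nor disturbed has
\[
m_i\,[y_i(t)-y_i(0)]\geq\epsilon t\,(18-16-1)=\epsilon t .
\]
Hence $d(t)\leq d(0)+\eps N+\bar d/4\leq4fN$, and by induction this holds at all times. Once $\epsilon t>\max_i|y_i(0)|$, we get $d(t)\leq\eps N+\bar d/4$. Thus $\limsup d(t)\leq4\eps N/3$, and $m^\circ$ is an $(f,2\eps_3)$-attractor.

The overlaps of $m^\circ$ differ from those of $m$ by at most $2\eps_3$. For small $\eps_3$, each $m^\circ$ arises from at most $e^{\alpha N}$ configurations $m$. Lemma~\ref{robust} therefore gives $e^{(s-2\alpha)N}$ such equilibria. Since $\eps_3$ is arbitrarily small, Theorem~\ref{main}(i) follows.\qed

\section{Conclusions and discussion}

At small load and small overlap, the existence of a stationary crowd is decided by comparing the force $\Phi(b)$ with $\sa$. The replica symmetric theory of retrieval compares the same force with $b\sa$. Near $g=2/3$ the retrieval overlap is of order $\sqrt\delta$, and this extra factor separates the exponent $5$ of the gap from the exponent $4$ of \cite{KM}. The disproof of the conjecture does not rely on the replica calculation, because Theorem~\ref{gap}(iii) locates enough of the retrieval phase rigorously.

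In the language of the game, the condition $g<2/3$ is not needed for a crowd to persist, even among agents who account fully for their own impact. For every $g<1$ and small $\alpha$ there are macroscopic crowds which recover after any small enough fraction of the agents is displaced. We have not shown that the dynamics reaches them from an initial condition which is merely biased towards one resource.

The two constants in Theorem~\ref{main} do not match, so the exact line on which the gap closes remains unknown. The quenched entropy beyond its leading term, and at loads which are not small, also remains open.

\end{document}
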